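# On the Learning Rates for which Gaussian SGD Avoids All Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy gradient methods avoid saddle points at which the Hessian has a negative eigenvalue. Loss surfaces of neural networks also contain degenerate saddle points and plateaus of suboptimal local minima, to which this theory does not apply. We determine the polynomial learning rates for which stochastic gradient descent with isotropic Gaussian gradient noise avoids all of them. Take a coercive analytic loss with $D\ge2$ parameters and a learning rate $\eta_t\asymp t^{-\alpha}$. If $0<\alpha\le 2/(D+3)$, almost every bounded trajectory converges to a set of local minimizers that cannot be left without increasing the loss. For every larger $\alpha\le1$, there is a polynomial loss on which the iterates converge to a saddle point with positive probability. For a constant learning rate $\eta$, the corresponding worst-case number of steps has exponent $(D+3)/2$ in $1/\eta$. As a consequence, we obtain global convergence on analytic loss surfaces without spurious valleys, including regularized polynomial networks with more neurons than observations. The main step of the proof constructs an almost invariant density for the non-reversible discrete-time algorithm, using resolution of singularities.

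## I. Introduction

Let $f:\mathbb R^D\to\mathbb R$ be a loss function with $D\ge 2$ parameters. Stochastic gradient descent with Gaussian gradient noise (Gaussian SGD) produces the iterates
$$x_{t+1}=x_t-\eta_t\nabla f(x_t)+\eta_t\xi_t,\qquad t=1,2,\dots,\tag{1}$$
where $\eta_t>0$ is the learning rate and the $\xi_t$ are independent centered Gaussian vectors. We call a critical point a *saddle point* if it is not a local minimizer. Our question is which learning rates prevent convergence to saddle points when nothing is assumed about the Hessian.

### A. Background

A saddle point is *strict* if its Hessian has a negative eigenvalue. Stochastic approximation with nondegenerate noise avoids strict saddle points [1]–[4], and quantitative escape bounds are available [5], [6]. These results give convergence to local minimizers if all saddle points are strict.

That assumption already fails for deep linear networks [7]. Networks also have connected critical sets that consist partly of local minimizers and partly of saddle points [8]. For wide networks, one can often prove that there are no spurious valleys, so that the loss can be brought to its infimum along a path on which it never increases [9]–[11]. Such a path may have to cross a plateau on which the gradient vanishes. Its existence does not show that SGD finds it.

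Degenerate critical points are understood in one dimension [12], [13]. For a drift comparable to $|x|^k$ and $\eta_t=t^{-\alpha}$, the transition between avoidance and possible convergence occurs at $\alpha=1/2+1/(2k)$ [13]. For $D\ge2$, it has to our knowledge been open which exponents, if any, work for every analytic loss.

### B. Summary of Results

The possible limits are described by the following notion.

**Definition 1 (Valley Floor).** A *valley floor* is a connected component of a sublevel set $\{f\le c\}$ on which $f$ is identically $c$.

For a coercive analytic loss, a valley floor $M$ has a neighborhood in which $f>c$ outside $M$. In particular, all its points are local minimizers. A plateau that leads to lower values of the loss is not a valley floor.

**Theorem 1 (Informal Statement of Theorem 4).** *If the noise is isotropic and $\sum_t\eta_t^{(D+3)/2}=\infty$, then almost every bounded trajectory converges to a valley floor.*

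**Theorem 2 (Informal Statement of Theorem 5).** *If $\eta_t\asymp t^{-\alpha}$ with $2/(D+3)<\alpha\le1$, then for some polynomial loss the iterates converge to a saddle point with positive probability, from every initialization.*

Thus the common choice $\alpha=1/2$ fails in every dimension $D\ge2$, although the noise is nondegenerate and $\sum_t\eta_t^2=\infty$.

The proofs have three parts: (I) an almost invariant density for (1) that is comparable to the Gibbs density, (II) a bound on the time needed to lower the loss by $\eta\log(1/\eta)$, and (III) a supermartingale for a saddle point whose only exit is a narrow channel.

### C. Related Work and Comparison

Anandkumar and Ge [14] find third-order local minima using third derivatives, and show that the fourth-order problem is NP-hard. The recent preprint [15] studies a Fisher-scaled SGD with constant learning rate near saddle points of a given order, through a Taylor expansion. We treat the unmodified iteration (1), with arbitrary singularities and non-isolated critical points. Attraction to non-minimizing critical points is known for state-dependent noise [16], [17]. In our examples the noise is additive.

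For the Langevin diffusion, Holley, Kusuoka and Stroock [18] determine the spectral gap up to a dimension-dependent power of the temperature. This is the closest precursor of our upper bound, and Lemma 14 refines their path method. Their analysis uses reversibility, which (1) lacks. Large deviation theory applies to SGD itself [19], but does not distinguish powers of $1/\eta$. Comparisons with a diffusion or a Metropolis chain [20], [21] accumulate an error at every step. In our scaling they cover $\eta^{-C}$ steps for an absolute constant $C$, whereas we need nearly $\eta^{-(D+3)/2}$ steps.

We use resolution of singularities [22] as in singular learning theory [23]. Lemma 13 combines Stampacchia's truncation method [24] with an eigenvalue count similar to that in [25]. The trapping mechanism is an entropic barrier [26], and our test function modifies the balancedness invariant of homogeneous models [27].

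### D. Notation

We write $|\cdot|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Throughout,
$$\kappa=\frac{D+3}{2},\qquad \nu=2D+10,\qquad \ell=\log(1/\eta),\qquad I_\eta=[(1-\ell^{-\nu})\eta,\ \eta].$$

## II. Setting

The initial point $x_1$ is arbitrary, and $\xi_t\sim N(0,\Sigma)$ with $\Sigma$ positive definite. The positive results concern $\Sigma=\sigma^2I$. Replacing $(f,\eta_t,\xi_t)$ by $(f/\sigma,\sigma\eta_t,\xi_t/\sigma)$ leaves (1) unchanged, so we take $\sigma=1$. A step with learning rate $s$ then has the transition density
$$q_s(x,y)=(2\pi s^2)^{-D/2}\exp\Big(-\frac{|y-x+s\nabla f(x)|^2}{2s^2}\Big).$$

## III. Key Notion and Assumption

### A. Loss Surface and Learning Rate

**Assumption 1.** The loss $f$ is real analytic, and $f(x)\to\infty$ as $|x|\to\infty$.

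**Assumption 2.** The sequence $(\eta_t)$ is nonincreasing, $\sum_t\eta_t=\infty$, and $\sum_t\eta_t^r<\infty$ for some $r<\infty$.

### B. Depth of a Point

**Definition 2 (Depth).** Let $A(x)$ be the connected component of $\{f\le f(x)\}$ containing $x$. The *depth* of $x$ is
$$\operatorname{dep}(x)=f(x)-\min_{A(x)}f .$$

The minimum is attained on a valley floor contained in $A(x)$, and $\operatorname{dep}(x)=0$ exactly when $x$ lies on a valley floor.

A decreasing intersection of compact connected sets is connected. Hence the component of $\{f\le f(x)+\varepsilon\}$ containing $x$ decreases to $A(x)$ as $\varepsilon\downarrow0$. In particular, the depth is upper semicontinuous and thus measurable.

## IV. Main Result

### A. Convergence to Valley Floors

The first result covers constant and slowly varying learning rates.

**Theorem 3 (Descent Time).** *Suppose Assumption 1 holds and $\Sigma=I$. For every $F\in\mathbb R$ there are $\delta,\eta_*>0$ with the following property. Let $\eta\le\eta_*$ and $T=\lfloor\eta^{-\kappa+\delta}\rfloor$. If $f(x_1)\le F$ and $\eta_1\ge\dots\ge\eta_T$ lie in $I_\eta$, then with probability at least $1-\eta$,*
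$$\min_{t\le T}\operatorname{dep}(x_t)\le 3(D+3)\,\eta\log(1/\eta).$$

**Theorem 4 (Convergence).** *Suppose Assumptions 1 and 2 hold, $\Sigma=I$, and $\sum_t\eta_t^{\kappa}=\infty$. Almost surely, either $|x_t|\to\infty$, or $\operatorname{dist}(x_t,M)\to0$ for some valley floor $M$. The first alternative has probability at most $C\sum_t\exp(-c/\sqrt{\eta_t})$, where $c,C$ depend only on $f$ and $x_1$.*

Divergence is possible because $\nabla f$ need not be globally Lipschitz. For $\eta_t=\eta_1t^{-\alpha}$, its probability tends to zero with $\eta_1$.

### B. Convergence to Saddle Points

Call a polynomial *admissible* if it satisfies Assumption 1 and has a saddle point at the origin.

**Theorem 5 (Trapping).** *Let $\kappa_\Sigma=\big(3+\operatorname{tr}\Sigma/\lambda_{\min}(\Sigma)\big)/2$.*

*(a) For every $\alpha\in(1/\kappa_\Sigma,1]$ there is an admissible polynomial such that $\mathbb P(x_t\to0)>0$ for every $x_1$ and every nonincreasing $\eta_t\asymp t^{-\alpha}$.*

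*(b) For every $\kappa'<\kappa_\Sigma$ there is an admissible polynomial with the following property. If $x_1=0$ and $\eta_t\equiv\eta$, the iterates stay in any fixed neighborhood of the origin for $\eta^{-\kappa'}$ steps, with probability tending to one as $\eta\to0$.*

For isotropic noise $\kappa_\Sigma=\kappa$. The exponent in Theorem 3 is therefore optimal, and we obtain an exact threshold.

**Corollary 6.** *Let $\Sigma=I$ and let $\eta_t\asymp t^{-\alpha}$ be nonincreasing, with $\alpha\in(0,1]$. Convergence to a saddle point has probability zero for every loss satisfying Assumption 1 if and only if*
$$\alpha\le\frac{2}{D+3}.$$

Theorem 5 also shows that no positive exponent works for all noise covariances, even when $D=2$.

### C. Example of Neural Network

If every valley floor consists of global minimizers, then $\operatorname{dep}=f-\min f$, and Theorems 3 and 4 give global convergence.

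Let $\Psi:\mathbb R^d\to\mathbb R^n$ be a homogeneous polynomial map of even degree $r\ge2$. Let $\mathcal L:\mathbb R^n\to[0,\infty)$ be convex and analytic. For $\lambda>0$, put
$$f(\theta_1,\dots,\theta_m)=\mathcal L\Big(\sum_{j=1}^m\Psi(\theta_j)\Big)+\lambda\sum_{j=1}^m|\theta_j|^r .$$
The choice $\Psi(a,w)=(a\langle w,X_i\rangle^{r-1})_{i\le n}$ gives a shallow network with $m$ neurons and inputs $X_1,\dots,X_n$. For $r\ge4$, the Hessian carries no information about a neuron whose weights are zero.

**Proposition 7.** *Let $m\ge n+1$, $D=md$ and $\Sigma=I$. With the learning rates of Theorem 4 and any initialization, almost every bounded trajectory satisfies $f(x_t)\to\min f$.*

### D. Proof Outline

**(i) Almost invariant density.** One step of (1) satisfies detailed balance for a modified Gibbs density up to a relative error $O(\eta^2\ell^3)$. We cannot afford to add these errors over time, so we correct the density instead. By resolution of singularities, the associated reversible chain has only $O(\ell^{D+1})$ modes that relax in more than order $\eta^{-2}$ steps. We deduce that the correction is uniformly small.

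**(ii) Descent.** A point of positive depth is joined to a lower point by a tube of radius $\sqrt\eta$ in which the loss rises by at most $O(\eta)$. Diffusing over unit distance takes $\eta^{-2}$ steps, and the cross-section of the tube costs a factor $\eta^{-(D-1)/2}$. Their product is $\eta^{-\kappa}$.

**(iii) Trapping.** We construct a very flat saddle point whose only exit is such a tube.

## V. Conclusion

For coercive analytic losses and isotropic Gaussian noise, polynomial learning rates avoid all saddle points exactly when $\alpha\le2/(D+3)$. The same rates also avoid all plateaus that lead to lower values of the loss.

The threshold is a worst-case statement, and a particular loss may allow faster decay. The constants obtained from resolution of singularities are not explicit. For anisotropic noise we prove only the negative result, and we make no claim about minibatch noise.

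## VI. Geometry of the Loss Surface

In Sections VI–VIII we fix $F$. Choose $R$ with $\{f\le F+1\}\subset[-R+2,R-2]^D$ and put $Q=[-R,R]^D$. Let $L\ge1$ bound the norms of the first three derivatives of $f$ on $[-R-1,R+1]^D$. Unless stated otherwise, constants depend only on $f$ and $F$, and $\eta$ is sufficiently small in terms of them.

We use the following form of Hironaka's theorem ([22]; see [23, Theorem 2.3]). Let $g$ be nonconstant and analytic near $x_0$, with $g(x_0)=0$. There is a proper analytic map $\phi$ from a $D$-dimensional analytic manifold onto an arbitrarily small open neighborhood of $x_0$, which is an isomorphism over $\{g\ne0\}$. Around each point of the manifold there are coordinates in which $g\circ\phi$ and $\det\phi'$ are monomials times nonvanishing analytic functions.

**Lemma 8 (Charts).** *There are finitely many Lipschitz analytic maps $\phi_i:[0,1]^D\to[-R-1,R+1]^D$, injective on $(0,1)^D$, whose images cover $Q$ and which satisfy*
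$$f(\phi_i(u))=c_i+b_iu^{\mathbf k_i},\qquad |\det\phi_i'(u)|\asymp u^{\mathbf m_i}.$$
*Here $b_i\neq0$, and $\mathbf k_i\ne0$ and $\mathbf m_i$ are multi-indices.*

*Proof.* Apply the theorem to $g=f-f(x_0)$ for $x_0\in Q$. At a point of $\phi^{-1}(x_0)$, the monomial in $g\circ\phi$ is nonconstant. The modulus of its nonvanishing factor can therefore be absorbed into one coordinate.

Cover the compact set $\phi^{-1}(x_0)$ by the interiors of finitely many closed coordinate cubes of this kind. By properness, their images cover a neighborhood of $x_0$. Split the cubes into orthants, rescale, and use compactness of $Q$. Injectivity holds because $g\circ\phi\ne0$ in an open orthant. ∎

**Lemma 9 (Descent Paths).**

*(a) For $a\le F+1$, the set $\{f\le a\}$ has at most $C$ components. Any two points of a component are joined within it by a path of length at most $C$.*

*(b) On $Q$ we have $|\nabla f|\ge c\min_i|f-c_i|$.*

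*(c) There is $\delta_0\in(0,1/2]$ such that for every $h\in(0,1)$ there is a measurable $\Lambda_h\ge\sqrt h$ with $\int_Q\Lambda_h\le Ch^{\delta_0}$ and the following property. If $f(x)\le F+1$ and $\operatorname{dep}(x)>h$, then a path in $\{f\le f(x)\}$ of length at most $\Lambda_h(x)$ joins $x$ to $\{f\le f(x)-h\}$.*

*Proof.* (a) Each nonempty set $\{u:c_i+b_iu^{\mathbf k_i}\le a\}$ is compact and star-shaped about $0$ or $(1,\dots,1)$. Its image thus has intrinsic diameter at most $C$. A component of $\{f\le a\}$ is a union of such images, any two of which are linked by a chain of intersecting images.

(b) If $u_j$ occurs in $u^{\mathbf k}$, then $\partial_ju^{\mathbf k}\ge u^{\mathbf k}$ on $[0,1]^D$. Apply the chain rule.

(c) Let $E=\{x\in Q:\min_i|f(x)-c_i|\le2\sqrt h\}$ and $\Lambda_h=C\sqrt h+C\mathbf 1_E$. For $x\in E$, use (a). For $x\notin E$, follow the negative gradient at unit speed. By (b), $|\nabla f|\ge c\sqrt h$ until the loss has dropped by $h$.

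It remains to bound $\operatorname{vol}(E)$. The set $\{u^{\mathbf k}\le\sqrt\varepsilon\}$ has volume at most $D\varepsilon^{1/(2\|\mathbf k\|_1)}$. On its complement, $\partial_ju^{\mathbf k}\ge\sqrt\varepsilon$. Hence, for every $y$,
$$\operatorname{vol}\{|u^{\mathbf k}-y|\le\varepsilon\}\le D\varepsilon^{1/(2\|\mathbf k\|_1)}+2\sqrt\varepsilon .$$
Take $\varepsilon=C\sqrt h$ and sum over the charts and the values $c_i$. ∎

By (a), a valley floor is separated from the rest of its sublevel set, so its points are local minimizers. By (a) and (b), there are finitely many critical values and valley floors below any level.

The next lemma is a standard type of estimate in stochastic approximation (cf. [3]). It holds for every $\Sigma$.

**Lemma 10 (Upcrossings).** *Let $(\eta_t)$ be nonincreasing, and let $b<b'$ be such that $[b,b']$ contains no critical value. For $s\le T\le\infty$ and every value of $x_s$,*
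$$\mathbb P\big(f(x_t)\le b,\ f(x_{t'})\ge b'\text{ for some }s\le t<t'\le T\big)\le C\sum_{t=s}^Te^{-c/\sqrt{\eta_t}},$$
*where $c,C$ depend on $f,\Sigma,b,b'$. Under Assumption 2, $f(x_t)$ converges almost surely to a critical value or to $+\infty$.*

*Proof.* By enlarging $C$, we may assume that $\eta_s$ is small. From time $s$ on, replace $\xi_t$ by $\tilde\xi_t=\xi_t\mathbf 1\{|\xi_t|\le\eta_t^{-1/4}\}$. The probability that this changes the trajectory is bounded by a sum of the stated form. By symmetry, $\mathbb E e^{\langle z,\tilde\xi_t\rangle}\le e^{\|\Sigma\||z|^2/2}$.

Steps from $\{f\le b'\}$ now have length at most $C\eta_t^{3/4}$. On $\{b\le f\le b'\}$ the gradient is bounded away from zero, so Taylor's formula gives
$$f(x_{t+1})\le f(x_t)-\tfrac12\eta_t|\nabla f(x_t)|^2+\eta_t\langle\nabla f(x_t),\tilde\xi_t\rangle.\tag{2}$$
Thus, for each $j\ge s$, the process $\exp\big(f(x_t)/(\|\Sigma\|\eta_j)\big)$, $t\ge j$, is a supermartingale until this band is left.

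Every upcrossing contains a time $j$ with $b<f(x_j)\le(b+b')/2$, after which $b'$ is reached without returning to $\{f\le b\}$. For fixed $j$ this has probability at most $e^{-c/\eta_j}$. Summing over $j$ proves the bound.

Under Assumption 2 the series converges. Each such interval with rational endpoints is then upcrossed finitely often, so $f(x_t)$ has a limit. By (2), the stopped process $f(x_t)+c\sum_{j<t}\eta_j$ is a supermartingale that is bounded below. Since $\sum_t\eta_t=\infty$, the truncated iterates cannot remain in the band forever. Almost surely only finitely many truncations occur, so the limit is not a regular value. ∎

## VII. Almost Invariant Density

Let $\Sigma=I$. Fix a level $a\le F$ and put
$$h=(D+3)\eta\ell,\qquad \Omega=\{|f-a|\le2h\},\qquad w=e^{-2(f-a)/\eta}.$$
All estimates below are uniform in $a$.

**Proposition 11.** *There are functions $\mu_s$, $s\in I_\eta$, such that almost everywhere on $\Omega$:*

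*(i) $\mu_s\asymp w$;*

*(ii) $\int_\Omega\mu_s(x)q_s(x,y)\,dx\le(1+\eta^\kappa)\mu_s(y)$;*

*(iii) $|\log(\mu_s/\mu_{s'})|\le\ell^\nu|s-s'|/\eta$.*

### A. Number of Slow Modes

Let $K=2(D+3)+L$. Let $V$ be $f-a$ truncated to $[-K\eta\ell,K\eta\ell]$, and put $\tilde w=e^{-2V/\eta}$. This function is constant outside $[-R+2,R-2]^D$. We regard it as a function on the torus $\mathbb T$ obtained from $Q$ by identifying opposite faces. It satisfies $\eta^{2K}\le\tilde w\le\eta^{-2K}$, and $\tilde w(x)\asymp\tilde w(y)$ for $|x-y|\le\eta$.

Write $[g](x,y)=g(y)-g(x)$. For a weight $\omega$ on $\mathbb T$ or $\mathbb R^D$, define
$$\mathcal E_\omega(g)=\eta^{-D}\iint_{|x-y|\le\eta}[g]^2\,\omega(x)\,dx\,dy .$$
Let $\bar g$ be the convolution of $g$ with $\eta^{-D}\chi(\cdot/\eta)$, where $\chi$ is a fixed smooth probability density supported in the unit ball. Since $\int\nabla\chi=0$, the Cauchy–Schwarz inequality gives
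$$\int\big((g-\bar g)^2+\eta^2|\nabla\bar g|^2\big)\omega\le C\mathcal E_\omega(g).\tag{3}$$

**Lemma 12.** *There is a subspace $\mathcal G\subset L^2(\mathbb T)$ of codimension $N\le C\ell^{D+1}$ such that*
$$\int g^2\tilde w\le C\eta^{-2}\mathcal E_{\tilde w}(g)\qquad\text{for all }g\in\mathcal G.$$

*Proof.* For each chart put $\Phi(z)=\phi_i(e^{z_1},\dots,e^{z_D})$, $z\in(-\infty,0]^D$. This map is Lipschitz, and $V\circ\Phi$ is a monotone function of the linear form $\langle\mathbf k_i,z\rangle$.

Let $n=\lceil(4K+D+1)\ell\rceil$. Divide $[-n,0]^D$ into unit cubes, and subdivide these by the conditions $j\eta\le V\circ\Phi<(j+1)\eta$, $j\in\mathbb Z$. After discarding null sets, we have at most $C\ell^{D+1}$ pieces over all charts. Each piece $P$ is convex, and $(\tilde w\circ\Phi)|\det\Phi'|$ varies on it by at most a constant factor.

Let $\mathcal G$ consist of the functions $g$ for which $\bar g\circ\Phi$ has mean zero on every piece. On a convex domain $P$, every mean-zero $\psi$ satisfies $\int_P\psi^2\le\pi^{-2}\operatorname{diam}(P)^2\int_P|\nabla\psi|^2$ [28]. A change of variables gives
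$$\int_{\Phi(P)}\bar g^2\tilde w\le C\int_{\Phi(P)}|\nabla\bar g|^2\tilde w .$$
The sets $\Phi(P)$ cover almost every point of $\mathbb T$ at most $C$ times.

The uncovered set has volume at most $C\eta^{4K+D+1}$. Since $\sup\bar g^2\le C\eta^{-D-2K}\int g^2\tilde w$, it contributes at most $C\eta\int g^2\tilde w$. Together with (3), this yields
$$\int g^2\tilde w\le C\eta^{-2}\mathcal E_{\tilde w}(g)+C\eta\int g^2\tilde w,$$
and the last term is absorbed on the left. ∎

### B. Uniform Bound for the Correction

Let $k$ be a symmetric kernel on $\mathbb T$ with
$$c\eta^{-D}\tilde w(x)\mathbf 1\{|x-y|\le\eta\}\le k(x,y)\le C\eta^{-D}\tilde w(x),\qquad\int k(x,y)\,dy\le C\tilde w(x).\tag{4}$$
Put $\lambda=\eta^\kappa$. For bounded $G:\mathbb T^2\to\mathbb R$, the Riesz representation theorem gives a unique $u=\mathcal R_kG\in L^2(\mathbb T)$ with
$$\lambda\int ug\,\tilde w+\iint k[u][g]=\iint kG[g]\qquad\text{for all }g\in L^2(\mathbb T).\tag{5}$$
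The following bound does not involve the spectral gap, which may be very small.

**Lemma 13.** $\|\mathcal R_kG\|_\infty\le C\eta^{-1}\ell^{D+2}\|G\|_\infty$.

*Proof.* Assume $\|G\|_\infty=1$. By symmetry it suffices to bound $u$ from above. Let $b=B/\eta\ge2$, where $B$ is a large constant. For integers $i$, define
$$g_i=\min\{(u-ib)_+,b\},\qquad m_i=\int_{\{ib\le u<(i+1)b\}}\tilde w .$$

*Step 1: energy in one band.* We have $[u][g_i]=|[u]|\,|[g_i]|$ and
$$|[g_i]|\le\tfrac12[u][g_i]+|[g_i]|\,\mathbf 1\{|[u]|\le2\}.$$
The last term is at most $2$, and it vanishes unless $ib-2<u(x)<(i+1)b+2$. For $i\ge0$, testing (5) with $g_i$ therefore gives
$$\lambda\int ug_i\tilde w+\tfrac12\iint k[u][g_i]\le C(m_{i-1}+m_i+m_{i+1}).\tag{6}$$
Both terms on the left are nonnegative.

*Step 2: there are few heavy bands.* Call $i\ge1$ *heavy* if $m_i>0$ and $m_j\le2m_i$ whenever $|j-i|\le2$. Let $H$ be a finite set of heavy indices in one residue class modulo $3$, and put
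$$g=b^{-1}\sum_{i\in H}\beta_i(g_{i-1}-g_{i+1}).$$
Then $g=\beta_i$ on the $i$th band, so $\int g^2\tilde w\ge\sum_{i\in H}\beta_i^2m_i$. Since $\sum_j|[g_j]|\le|[u]|$, the Cauchy–Schwarz inequality gives
$$[g]^2\le b^{-2}\sum_{i\in H}\beta_i^2\big([u][g_{i-1}]+[u][g_{i+1}]\big).$$
By (4), (6) and heaviness,
$$\mathcal E_{\tilde w}(g)\le CB^{-2}\eta^2\sum_{i\in H}\beta_i^2m_i .$$
If $H$ had more than $N$ elements, some nonzero $\beta$ would give $g\in\mathcal G$. For large $B$ this contradicts Lemma 12. Hence there are at most $3N$ heavy indices.

*Step 3: high levels have small volume.* Suppose $\operatorname{vol}\{u>nb\}>\eta^{D+1}$. For $0\le i<n$, the first term of (6) is then at least $\eta^{\kappa+2K+D+1}$. So one of $m_{i-1},m_i,m_{i+1}$ is at least $\eta^{C}$.

Starting from that index, repeatedly move to an index at distance at most $2$ with more than twice the mass. All masses are at most $C\eta^{-2K}$, so this stops after $O(\ell)$ moves. If $i\ge C_1\ell$ for a suitable $C_1$, the final index is positive and thus heavy. Every $i\in[C_1\ell,n)$ is therefore within $C_1\ell$ of a heavy index, and Step 2 gives $n\le C\ell^{D+2}$.

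It follows that $\operatorname{vol}\{u>U\}\le\eta^{D+1}$ for some $0\le U\le C\eta^{-1}\ell^{D+2}$.

*Step 4: the supremum.* The pointwise form of (5) is
$$\tfrac\lambda2u(x)\tilde w(x)+\int k(x,y)\big(u(x)-u(y)\big)dy=\tfrac12\int k(x,y)\big(G(y,x)-G(x,y)\big)dy .$$
Where $u(x)>0$, this implies $u(x)\le1+\int p(x,y)u(y)\,dy$, with $p(x,y)=k(x,y)/\int k(x,z)\,dz$. By (4), $p\le C\eta^{-D}$. Hence $u_+$ is bounded, and
$$\|u_+\|_\infty\le1+U+C\eta\|u_+\|_\infty .$$
This proves the claim. ∎

### C. Proof of Proposition 11

Put $w_s=\exp\big(-2(f-a)/s+|\nabla f|^2/2\big)$. On $\Omega'=\{|f-a|\le K\eta\ell\}$ we have $w_s\asymp w=\tilde w$. Define
$$J_s(x,y)=w_s(x)q_s(x,y)=(2\pi s^2)^{-D/2}\exp\Big(-\frac{|y-x|^2}{2s^2}-\frac{2(f(x)-a)+\langle\nabla f(x),y-x\rangle}{s}\Big).$$
As in the analysis of Metropolis-adjusted Langevin chains [29], $J_s(x,y)/J_s(y,x)=e^{E(x,y)/s}$, where
$$E(x,y)=2(f(y)-f(x))-\langle\nabla f(x)+\nabla f(y),y-x\rangle .$$
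The error bound for the trapezoidal rule gives $|E(x,y)|\le L|y-x|^3$.

For pairs $x,y\in\Omega'$ with $|x-y|\le\eta\ell$, set
$$k_s(x,y)=\tfrac12\big(J_s(x,y)+J_s(y,x)\big),\qquad\theta_s(x,y)=\tanh\frac{E(x,y)}{2s},$$
so that $J_s=k_s(1+\theta_s)$. For all other pairs in $\mathbb T^2$, set
$$k_s(x,y)=\eta^{-D}\sqrt{\tilde w(x)\tilde w(y)}\,\mathbf 1\{|x-y|\le\eta\},\qquad\theta_s(x,y)=0.$$
On pairs of the first kind, $k_s\asymp\tilde w(x)q_s(x,y)$ and $|\partial_s\log J_s|\le C\ell^2/\eta$. Thus $k_s$ satisfies (4). With $\varepsilon=|s-s'|/\eta$, we also have
$$|\theta_s|\le C\eta^2\ell^3,\qquad|\theta_s-\theta_{s'}|\le C\eta^2\ell^3\varepsilon,\qquad|k_s-k_{s'}|\le C\ell^2\varepsilon\,k_s.\tag{7}$$

By Lemma 13, the map $u\mapsto\mathcal R_{k_s}\big(2(1+u(x))\theta_s(x,y)\big)$ is a contraction of $L^\infty(\mathbb T)$. Its fixed point $u_s$ satisfies
$$\|u_s\|_\infty\le C\eta\ell^{D+5}.\tag{8}$$
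Put $\rho_s=1+u_s$ and $\mu_s=\rho_sw_s$. Then (i) holds.

By symmetry of $k_s$, we have $\iint\rho_s(x)k_s[g]=-\frac12\iint k_s[u_s][g]$. The fixed point equation is therefore equivalent to
$$\iint\rho_s(x)\,k_s(1+\theta_s)[g]=\tfrac\lambda2\int u_sg\,\tilde w\qquad\text{for all }g .$$
If $y\in\Omega$, every point within $\eta\ell$ of $y$ lies in $\Omega'$. Reading off the coefficient of $g(y)$ gives
$$\int_{|x-y|\le\eta\ell}\mu_s(x)q_s(x,y)\,dx=\mu_s(y)\int_{|x-y|\le\eta\ell}q_s(y,x)\,dx+\tfrac\lambda2u_s(y)w(y)\le\big(1+\tfrac\lambda2\big)\mu_s(y).$$
The remaining $x\in\Omega$ contribute at most $\eta^{-C}e^{-\ell^2/4}\le\frac\lambda2\mu_s(y)$. This proves (ii).

Finally, subtract the fixed point equations for $s$ and $s'$. The difference $v=u_s-u_{s'}$ equals $\mathcal R_{k_s}G$, where
$$k_sG=2\rho_s(x)k_s\theta_s-2\rho_{s'}(x)k_{s'}\theta_{s'}-(k_s-k_{s'})[u_{s'}].$$
By (7) and (8), $\|G\|_\infty\le C\eta^2\ell^3\|v\|_\infty+C\eta\ell^{D+7}\varepsilon$. Lemma 13 gives $\|v\|_\infty\le C\ell^{2D+9}\varepsilon$. Also $|\log(w_s/w_{s'})|\le C\ell\varepsilon$ on $\Omega$. Since $\nu=2D+10$, (iii) follows. ∎

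## VIII. Proof of Theorems 3 and 4

We keep $a,h,w,\Omega$ from Section VII and define
$$S_a=\{|f-a|<h,\ \operatorname{dep}>3h\},\qquad\Gamma_a=\eta^{-1}+\eta^{-\kappa}\int_{S_a}\Lambda_{3h}.$$

### A. Descent through One Level

**Lemma 14.** *If $v\in L^2(\mathbb R^D)$ vanishes outside $S_a$, then $\int v^2w\le C\Gamma_a\mathcal E_w(v)$.*

*Proof.* Let $r=\sqrt\eta$, and let $\zeta(x)$ be the projection of $\nabla f(x)/(2L)$ onto the ball $B(0,r)$. The map $\zeta$ is $1/2$-Lipschitz on $Q$.

For $|z|\le r$, the inner product $\langle\nabla f(x),z-\zeta(x)\rangle$ is nonpositive if $|\nabla f(x)|\ge2Lr$, and at most $2Lr^2$ otherwise. Hence
$$f\big(x+\vartheta(z-\zeta(x))\big)\le f(x)+4L\eta\qquad(x\in Q,\ |z|\le r,\ 0\le\vartheta\le1).\tag{9}$$
In particular, $w$ at this point is at least $cw(x)$.

Let $\hat v(x)$ be the mean of $\bar v$ over $B(x-\zeta(x),r)$, and put $W=\int|\nabla\bar v|^2w$. For fixed $z$ and $\vartheta$, the map $x\mapsto x+\vartheta(z-\zeta(x))$ has a $2$-Lipschitz inverse. Integrating $\nabla\bar v$ along the segments in (9), applying Jensen's inequality and changing variables, we obtain
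$$\int_{S_a}(\bar v-\hat v)^2w\le Cr^2W.\tag{10}$$

Fix $x\in S_a$. Let $\gamma$ be its path from Lemma 9(c), applied with $3h$. Choose points $y_0,\dots,y_n$ on the shifted path $\gamma-\zeta(\gamma)$, leading from its start to its end, with $|y_{i+1}-y_i|\le r$ and $n$ minimal. Then $nr\le C\Lambda_{3h}(x)$. By minimality, nonconsecutive points are more than $r$ apart.

The balls $B_i=B(y_i,r)$ therefore have bounded overlap, and consecutive balls share a fixed fraction of their volume. By the Poincaré inequality on balls, the squared difference of the means of $\bar v$ over $B_i$ and $B_{i+1}$ is at most $Cr^{2-D}\int_{B_i\cup B_{i+1}}|\nabla\bar v|^2$.

By (9), $w\ge cw(x)$ on all these balls. On $B_n$ we have $f\le a-2h+4L\eta<a-h-L\eta$, so $\bar v=0$ there. Summing the differences with the Cauchy–Schwarz inequality gives
$$\hat v(x)^2w(x)\le Cnr^{2-D}W\le C\Lambda_{3h}(x)\,\eta^{-(D-1)/2}W .$$
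Integrate this over $S_a$, add (10), and apply (3). ∎

**Lemma 15.** *Suppose $f(x_1)=a$, $x_1\in S_a$, and the learning rates are nonincreasing and lie in $I_\eta$. With probability at least $1-2\eta^3$, the iterates leave $S_a$ within $n=\lceil\ell^2\Gamma_a\rceil$ steps, and the exit point satisfies $f<a+h$.*

*Proof.* Lemma 9(c) gives $n\le\eta^{-\kappa}$. Over $n$ steps, the factors in Proposition 11(ii) thus multiply to at most $e$. By (iii) and monotonicity, so do the costs of replacing $\mu_{\eta_t}$ by $\mu_{\eta_{t+1}}$.

Let $\tau$ be the exit time from $S_a$. For $t\ge2$, let $p_t$ be the density of $x_t$ on the event $\{\tau\ge t\}$. Since $|f(y)-a|\le L|y-x_1|$ on $\Omega$, the Gaussian density $p_2$ is at most $C\eta^{-D}w$ there. Moreover, $p_{t+1}(y)=\int_{S_a}p_t(x)q_{\eta_t}(x,y)\,dx$. Proposition 11 yields
$$p_t\le C\eta^{-D}w\quad\text{on }\Omega,\qquad2\le t\le n+1.\tag{11}$$

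On $\{f\ge a+h\}$ we have $w\le\eta^{2D+6}$. A jump from $S_a$ to $\{f>a+2h\}$ has length at least $h/L$, and hence probability at most $Ce^{-c\ell^2}$. The probability of an exit to $\{f\ge a+h\}$ within $n$ steps is therefore at most
$$Cn\big(\eta^{D+6}+e^{-c\ell^2}\big)\le\eta^3 .$$

It remains to bound $\mathbb P(\tau>n+1)$. Let $P_s$ be the transition operator of $q_s$, and let $v$ be bounded and vanish outside $S_a$. We have
$$P_s(v^2)(x)-(P_sv(x))^2=\tfrac12\iint(v(y)-v(y'))^2q_s(x,y)q_s(x,y')\,dy\,dy' .$$
Suppose $|y-y'|\le\eta$ and one of the two points lies in $S_a$. Then every $x\in B(y,\eta)$ lies in $\Omega$ and satisfies $\mu_s(x)q_s(x,y)q_s(x,y')\ge c\eta^{-2D}w(y)$. Integrating against $\mu_s$ and using Proposition 11 and Lemma 14, we find
$$\int_\Omega(P_sv)^2\mu_s\le(1+\eta^\kappa)\int v^2\mu_s-c\,\mathcal E_w(v)\le\Big(1+\eta^\kappa-\frac c{\Gamma_a}\Big)\int v^2\mu_s .$$

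Apply this to $v_{n+1}=\mathbf 1_{S_a}$ and $v_t=\mathbf 1_{S_a}P_{\eta_t}v_{t+1}$. We obtain $\int v_2^2w\le\eta^{-C}e^{-c\ell^2}$. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb P(\tau>n+1)=\int p_2v_2\le\eta^{-C}e^{-c\ell^2}\le\eta^3 .\qquad∎$$

### B. Combining All Bounds

*Proof of Theorem 3.* Extend the learning rate by $\eta_t=\eta_T$ for $t>T$. As long as the current point has depth greater than $3h$, apply Lemma 15 at its level $a_j$, using the strong Markov property. A successful stage ends either at depth at most $3h$ or at a level $a_{j+1}\le a_j-h$.

There are at most $C/\eta$ stages, so all succeed with probability at least $1-C\eta^2\ge1-\eta$. The levels are $h$-separated, so each point lies in at most two of the sets $S_{a_j}$. By Lemma 9(c), the total number of steps is at most
$$C\ell^2\big(\eta^{-2}+\eta^{-\kappa}h^{\delta_0}\big).$$
Since $\kappa-2\ge1/2\ge\delta_0$, this is less than $T$ for $\delta=\delta_0/2$ and small $\eta$. ∎

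*Proof of Theorem 4.* By Lemma 10, almost surely either $|x_t|\to\infty$ or $f(x_t)$ has a finite limit. The same lemma, applied to an interval above $f(x_1)$, bounds the probability of divergence. It suffices to work on the event $\{\sup_tf(x_t)\le F\}$ for a fixed integer $F$. Let $\delta$ be given by Theorem 3.

Starting from a small $s_1$, define $s_{j+1}=(1-\log^{-\nu}(1/s_j))s_j$. Only $O(i^\nu)$ of the numbers $\log(1/s_j)$ lie in $[i,i+1]$. Hence $\sum_js_j^\beta<\infty$ for every $\beta>0$.

The times $t$ with $\eta_t\in(s_{j+1},s_j]$ form an interval. Let $n_j$ be its length. If $n_j\le s_j^{-\kappa+\delta}$ for all large $j$, then $\sum_t\eta_t^\kappa<\infty$, contrary to assumption. So infinitely many of these intervals are long enough for Theorem 3. The failure probabilities $s_j$ are summable, and the Borel–Cantelli lemma gives $\liminf_t\operatorname{dep}(x_t)=0$ almost surely on our event.

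There are finitely many valley floors below $F$. Along a subsequence, $A(x_t)$ therefore contains a fixed valley floor $M$, with value $c_M$, and $f(x_t)\to c_M$. The component of $\{f\le c_M+\varepsilon\}$ containing $M$ decreases to $M$ as $\varepsilon\downarrow0$. Thus the limit set of $(x_t)$ meets $M$. Since $f(x_t)$ converges, the limit set lies in $\{f=c_M\}$.

By Assumption 2, $\eta_t\xi_t\to0$ almost surely. The sequence is bounded and its increments tend to zero, so its limit set is connected. It is therefore contained in $M$. ∎

## IX. Proof of Theorem 5

After a rotation and the rescaling in Section II, assume $\Sigma=\operatorname{diag}(1,\Sigma')$ and $\lambda_{\min}(\Sigma)=1$. Put $n=\operatorname{tr}\Sigma'$, so that $\kappa_\Sigma=2+n/2$. Write $x=(u,v)\in\mathbb R\times\mathbb R^{D-1}$. Constants may now depend on $\Sigma$, the polynomial, and the constants in $\eta_t\asymp t^{-\alpha}$.

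### A. A Saddle Point with a Narrow Exit

For an integer $k\ge8$ and an odd integer $m\ge4k+5$, let
$$f(u,v)=\tfrac12u^{2k+2}|v|^2-u^m+u^{m+1}+|v|^{m+1},\qquad Z(u,v)=u^2-k|v|^2 .$$
The polynomial $f$ is admissible, since $f(u,0)<0$ for $0<u<1$. We also have
$$f>0\quad\text{on }\{Z\le0\}\setminus\{0\}.\tag{12}$$
Indeed, on this set $v\ne0$ and the first term of $f$ is at least $u^{2k+4}/(2k)$, while $u^m-u^{m+1}\le u^{2k+4}/(m-2k-3)$.

Put
$$p=\frac{kn}2\ge4,\qquad q=2+\frac{p-2}{k+2}.$$
Then $q\le p$, and $q\to\kappa_\Sigma$ as $k\to\infty$.

**Lemma 16.** *There is $r_0>0$ such that the following holds for small $\eta$. If $|x|\le r_0$ and $Z(x)\le\eta^{3/m}$, then $x^+=x-\eta\nabla f(x)+\eta\xi$ satisfies*
$$\mathbb E\,Z(x^+)_+^p\le Z(x)_+^p-\eta^2Z(x)_+^{p-1}+C\eta^q .$$

*Proof.* The increment
$$\Delta=Z(x^+)-Z(x)=\eta\langle\nabla Z(x),\xi-\nabla f(x)\rangle+\eta^2Z(\xi-\nabla f(x))$$
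satisfies $\mathbb E|\Delta|^j\le C\eta^j$ for $1\le j\le p$. This settles the case $Z(x)\le0$.

Let $z=Z(x)>0$. Then $|v|\le|u|$, and
$$\langle\nabla Z,\nabla f\rangle=2u^{2k+2}|v|^2+O(|u|^m).$$
If $k|v|^2\le z$, then $|u|^m\le(2z)^{m/2}\le C\eta^{3/2}$. Otherwise $u^2\le2k|v|^2$, and for small $r_0$ the remainder is at most $u^{2k+2}|v|^2$ in modulus. Since $u^2\ge z$, in both cases
$$\langle\nabla Z,\nabla f\rangle\ge z^{k+1}|v|^2-C\eta^{3/2}.$$

We have $\mathbb EZ(\xi)=1-2p$ and $u^2=z+k|v|^2$. Given $\varepsilon>0$, for small $r_0$ and $\eta$ it follows that
$$\mathbb E\Delta\le-\eta z^{k+1}|v|^2+(1-2p+\varepsilon)\eta^2,\qquad\mathbb E\Delta^2\le(4+\varepsilon)\eta^2z+C\eta^2|v|^2+C\eta^3 .$$
Taylor's formula gives
$$(z+\Delta)_+^p\le z^p+pz^{p-1}\Delta+\tfrac12p(p-1)z^{p-2}\Delta^2+C\big(z^{p-3}|\Delta|^3+|\Delta|^p\big).$$
After taking expectations, the coefficient of $\eta^2z^{p-1}$ is $-p+\varepsilon p(p+1)/2$. This is at most $-2$ for small $\varepsilon$. Hence
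$$\mathbb E(z+\Delta)_+^p\le z^p-2\eta^2z^{p-1}+\eta|v|^2z^{p-2}(C\eta-z^{k+2})+C\eta^3z^{p-3}+C\eta^p .$$
The third term is positive only if $z^{k+2}\le C\eta$, and is then at most $C\eta^q$. The fourth exceeds $\eta^2z^{p-1}$ only if $z^2\le C\eta$, and is then at most $C\eta^{2+(p-1)/2}\le C\eta^q$. ∎

By (12) and compactness, we can fix $b>0$ such that $\{f\le2b,\ Z\le b\}\subset B(0,r_0)$ and $(0,2b]$ contains no critical value.

### B. Trapping Probability

*Proof of (a) for $\alpha\le1/2$.* Choose $k$ with $\alpha q>1$, then $\varepsilon>0$ with $\alpha q-\varepsilon p>1$, and then $m$ with $m\varepsilon>3$. Let $t_0$ be large. The iterate $x_{t_0}$ has an everywhere positive density, so it lies in the nonempty open set $\{f<b,\ Z<0\}$ with positive probability. Condition on this event.

Let $\tau$ be the first $t\ge t_0$ with $Z(x_t)>t^{-\varepsilon}$ or $f(x_t)\ge2b$. Put $Y_t=t^{\varepsilon p}Z(x_t)_+^p$. For $t<\tau$, Lemma 16 applies and $\eta_t^2t^\varepsilon\ge ct^{\varepsilon-1}$. Therefore
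$$\mathbb E[Y_{t+1}\mid x_1,\dots,x_t]\le(1+1/t)^{\varepsilon p}(1-\eta_t^2t^\varepsilon)Y_t+Ct^{\varepsilon p-\alpha q}\le Y_t+Ct^{\varepsilon p-\alpha q}.$$
Since $Y_{t_0}=0$, optional stopping and Lemma 10 give
$$\mathbb P(\tau<\infty)\le C\sum_{t\ge t_0}\big(t^{\varepsilon p-\alpha q}+e^{-c/\sqrt{\eta_t}}\big)<1 .$$
On $\{\tau=\infty\}$, the loss converges almost surely to a critical value, which must be nonpositive. Every limit point thus satisfies $f\le0$ and $Z\le0$. By (12), $x_t\to0$. ∎

*Proof of (a) for $\alpha>1/2$.* Here the one-dimensional mechanism of [12], [13] suffices. Choose $0<\varepsilon<\alpha-1/2$ and an odd $m$ with $\varepsilon(m-2)\ge1$. Take the admissible polynomial $f=u^{m+1}-u^m+|v|^2$, which has no positive critical value.

The tail sum $T_t=\sum_{j\ge t}\eta_j\xi_{j,1}$ is Gaussian with variance $O(t^{1-2\alpha})$. For large $t_0$, condition on $-1/2<u_{t_0}<-1/4$ and $|v_{t_0}|<1$. By a union bound and Lemma 10, with positive probability the trajectory is bounded and $|T_t|\le t^{-\varepsilon}$ for all $t\ge t_0$.

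On this event, $z_t=-u_t-T_t$ satisfies $z_{t+1}=z_t+\eta_t\partial_uf(x_t)$. If $t^{-\varepsilon}\le z_t\le1$, then $-2z_t\le u_t\le0$, and
$$z_t\ge z_{t+1}\ge z_t-C\eta_tz_t^{m-1}\ge t^{-\varepsilon}(1-C\eta_t/t)\ge(t+1)^{-\varepsilon}.$$
Here we used that $z\mapsto z-C\eta_tz^{m-1}$ is increasing on $[0,1]$ for large $t$. By induction, $u_t\le0$ for all $t\ge t_0$. Since $f>0$ on $\{u\le0\}\setminus\{0\}$, Lemma 10 gives $x_t\to0$. ∎

*Proof of (b).* Use the polynomial of Section IX-A, choosing $k$ and then $m$ so that $q-3p/m>\kappa'$. Shrink $r_0$, and with it $b$, so that $B(0,r_0)$ lies in the given neighborhood. Let $\tau$ be the first time at which $Z(x_t)>\eta^{3/m}$ or $f(x_t)\ge2b$. Before $\tau$, the iterates lie in $B(0,r_0)$. Lemma 16, Markov's inequality and Lemma 10 give
$$\mathbb P(\tau\le T)\le CT\big(\eta^{q-3p/m}+e^{-c/\sqrt\eta}\big).$$
This tends to zero for $T=O(\eta^{-\kappa'})$. ∎

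## X. Additional Results

*Proof of Proposition 7.* The loss satisfies Assumption 1. By Theorem 4, it suffices to show that every valley floor $M$ contains a global minimizer. We use the argument of Haeffele and Vidal [9].

First we find a point of $M$ with a zero neuron. Let $\theta\in M$. Since $m>n$, there is $\beta\in\mathbb R^m$ with $\sum_j\beta_j\Psi(\theta_j)=0$ and $\min_j\beta_j=-1$. Along the path $\theta_j(\tau)=(1+\tau\beta_j)^{1/r}\theta_j$, the loss is affine in $\tau$. It has a local minimum at $\tau=0$ and is therefore constant. Thus $\theta(1)$ lies in $M$ and has a zero neuron. Replace $\theta$ by this point.

Put $y=\sum_j\Psi(\theta_j)$ and
$$H(\vartheta)=\langle\nabla\mathcal L(y),\Psi(\vartheta)\rangle+\lambda|\vartheta|^r .$$
Replacing the zero neuron by $\tau^{1/r}\vartheta$ for small $\tau>0$, local minimality gives $H(\vartheta)\ge0$ for all $\vartheta$. Rescaling a single neuron gives $H(\theta_j)=0$ for all $j$. By convexity of $\mathcal L$, every $\theta'$ satisfies
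$$f(\theta')-f(\theta)\ge\sum_jH(\theta_j')-\sum_jH(\theta_j)\ge0 .\qquad∎$$
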